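# Lift: A Neurosymbolic Layer with Guaranteed Constraint Satisfaction & Optimal Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint layer modifies the output of a neural predictor so that its argmax satisfies given logical constraints. The recent Casper layer does this for arbitrary signed clauses, but it is discontinuous and can move a prediction arbitrarily many times farther than necessary. We show that guaranteed satisfaction can be combined with stability, and we determine the price for every constraint set. The answer is a combinatorial quantity $\kappa$, which for Boolean variables is the length of the longest prime implicate. We construct a $10\sqrt\kappa$-Lipschitz retraction onto the feasible region that moves each prediction at most $4\sqrt\kappa$ times as far as the Euclidean projection does. Both bounds are optimal up to absolute constants, for every constraint set. The retraction is approximated by repeated bucket elimination, and every iterate is exactly feasible. A closed-form variant attains the optimal order of movement, with a polynomial Lipschitz constant, in three elimination passes.

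## 1 Introduction

A layer that enforces constraints should return a valid prediction, alter the network's output little, and respond to small input changes with small output changes. The last property matters both for robustness and for training, since back-propagation cannot detect a jump.

Konathala, Andolfi and Giunchiglia [1] establish the first property for their layer Casper. Their correctness theorem [1, Theorem 6] states that, for every satisfiable set of signed clauses, the output satisfies the clauses as a margin parameter tends to zero. Their compilation costs $O((r+n)k^{w+1})$ for $r$ clauses, $n$ variables, domain size $k$ and conflict width $w$ [1, Theorem 5]. The other two properties already fail for two Boolean variables (Example 1). Replacing the greedy procedure of Casper by the exact Euclidean projection minimises the movement, but leaves jumps of constant size.

We present Lift, a layer with all three properties. Our main result, Theorem 2, strengthens the correctness theorem. Satisfaction holds for every positive margin, valid predictions are left unchanged, and the layer is as close as desired to a map whose Lipschitz constant and relative movement are $O(\sqrt\kappa)$. Neither bound depends otherwise on the number of variables or clauses. Theorem 3 gives matching lower bounds for each individual constraint set.

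The construction has two ingredients. The first is a rounding step that turns *any* distribution over valid assignments into a feasible point. The second is a convex program that selects this distribution stably. Unlike Casper, which eliminates variables once offline, Lift runs elimination passes for each prediction. Table 1 compares the guarantees.

**Table 1.** Guarantees up to an arbitrarily small tie-breaking perturbation. *Distortion* is the movement divided by the distance to the feasible region, and $\delta$ is the relative accuracy of the computation.

| Method | Distortion | Lipschitz constant | Passes per prediction |
|---|---|---|---|
| Casper [1] | unbounded | discontinuous | none (one offline) |
| Exact projection | $1$ | discontinuous | $1$ |
| Lift, closed form (Theorem 1) | $\sqrt{6\kappa}$ | $O(\sqrt k+\kappa n\log k)$ | $3$ |
| Lift (Theorem 2) | $4\sqrt\kappa$ | $10\sqrt\kappa$ | $O(k\kappa^2/\delta^2)$ |
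| Every retraction (Theorem 3) | $\ge\sqrt{\kappa/2}$ | $\ge\sqrt{\kappa/3}$ | – |

## 2 Problem Definition

**Notation.** We write $[h]=\{1,\dots,h\}$, $\Delta([h])$ for the probability simplex, $v_+$ for the coordinatewise positive part, and $\|\cdot\|$ for the Euclidean norm.

**Setting.** The variables $Y_1,\dots,Y_n$ have domains $[h_i]$, with $2\le h_i\le k$. A signed clause $\bigvee_i S_i{:}Y_i$ is satisfied by an assignment $a$ if $a_i\in S_i$ for some $i$. Let $\Pi$ be a set of $r$ signed clauses, and let $A$ be its set of satisfying assignments. We assume that some but not all assignments lie in $A$.

A *prediction* is a point $x\in\Omega=\prod_i\Delta([h_i])$. It is *compliant* if its blockwise argmax, with ties broken towards the smaller index, lies in $A$. Put

$$C^a=\{x\in\Omega: x_{i,a_i}=\max_t x_{i,t}\ \text{for all } i\},\qquad K=\bigcup_{a\in A}C^a,\qquad \rho(x)=\operatorname{dist}(x,K).$$

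The feasible region $K$ is the closure of the set of compliant predictions. A *retraction* is a continuous map $R:\Omega\to K$ that fixes $K$ pointwise. Its *distortion* is $\sup_{x\notin K}\|R(x)-x\|/\rho(x)$.

The *deficit* of a value $t$ in a block $v$ is $u_t(v)=\max_s v_s-v_t$. Write $U_a(x)=(\sum_i u_{a_i}(x_i)^2)^{1/2}$. Each $u_t$ is convex and $\sqrt2$-Lipschitz. Hence $U_a$ is $\sqrt2$-Lipschitz, $U_a^2$ is convex, and

$$U_a(x)\le\sqrt2\,\|x-p\|\qquad\text{for all }p\in C^a.\tag{1}$$

Let $\prod_iB_i$ be an inclusion-maximal product of nonempty sets that is disjoint from $A$, and put $S_i=[h_i]\setminus B_i$. The clause $\bigvee_iS_i{:}Y_i$ is a *prime implicate* of $\Pi$. Our parameter is

$$\kappa(\Pi)=\max_{\text{prime implicates}}\ \sum_i\min\{|S_i|,\,h_i-|S_i|\}.$$

Always $1\le\kappa(\Pi)\le\sum_i\lfloor h_i/2\rfloor$. Boolean clauses of length at most two, which include class hierarchies, have $\kappa(\Pi)\le2$ for every $n$.

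A *pass* is one of two computations:

- minimising a given sum $\sum_ic_i(a_i)$ over $A$;
- finding all single-variable marginals of a distribution on $A$ proportional to a given product $\prod_ic_i(a_i)$.

Along an ordering of conflict width (induced width) $w$, bucket elimination performs either in $O((r+n)k^{w+1})$ arithmetic operations [2, 3]. Our algorithms access $\Pi$ only through passes and tests of single assignments.

**Example 1.** Let $\Pi$ express $Y_1\ne Y_2$ for two Boolean variables, so that $\kappa(\Pi)=2$. Write $x=((s,1-s),(t,1-t))$.

Take $t=1$ and run Casper in the order $Y_1;Y_2$. For $s<1/2$ it changes nothing. For $s>1/2$ it moves the second block by at least $1/\sqrt2$, although $\rho(x)=\sqrt2(s-1/2)$. It is therefore discontinuous, with unbounded distortion. The exact projection jumps by $1$ at $s=t=1$.

Every compliant prediction has $s\ne t$, and both signs of $s-t$ occur. So no continuous map on $\Omega$ is always compliant and fixes all compliant predictions. Some jump is unavoidable, and the best one can ask is that it be arbitrarily small.

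**Goal.** We seek a layer that is always compliant, fixes compliant predictions, and is arbitrarily close to a retraction with the smallest possible Lipschitz constant and distortion.

## 3 Lift

We first define the rounding step on one variable. We then apply it to all variables and prove that the resulting bounds are optimal. Throughout, $\kappa\ge1$ is a parameter of the layer.

### 3.1 Single Variable Case

For $z\in\mathbb R^h_{\ge0}$ with $\sum_tz_t\ge1$, let $\operatorname{cap}(z)_t=\min\{z_t,\theta\}$, where $\theta$ is the least number for which these entries sum to $1$. Given $y,\mu\in\Delta([h])$, define

$$\operatorname{lift}(y,\mu)=\operatorname{cap}(y+\lambda),\qquad \lambda_t=\kappa\,\mu_t\,u_t(y).$$

Each value is raised in proportion to its deficit and its weight under $\mu$. The top entries are then levelled to restore the total.

**Lemma 1 (Lifting).**

(a) $\|\operatorname{lift}(y,\mu)-y\|^2\le\kappa\sum_t\mu_tu_t(y)^2$.

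(b) If a nonempty $S\subset[h]$ contains no maximiser of $\operatorname{lift}(y,\mu)$, then $\mu(S)<\min\{|S|,h-|S|\}/\kappa$.

(c) Every maximiser of $y$ is a maximiser of $\operatorname{lift}(y,\mu)$.

(d) $\|\operatorname{cap}(z)-\operatorname{cap}(z')\|_1\le2\|z-z'\|_1$.

The proof is in Appendix B. The two terms in (b) reflect the two ways to satisfy a literal: raising the values in $S$, or lowering those outside it.

### 3.2 General Case

For $y\in\Omega$ and $\mu=(\mu_1,\dots,\mu_n)$, we apply $\operatorname{lift}$ to each block separately. The blocks are coordinated only through $\mu$.

**Lemma 2 (Feasibility).** Let $\mu$ be the marginals of a distribution on $A$, and let $y\in\Omega$. Then
$$\|\operatorname{lift}(y,\mu)-y\|^2\le\kappa\,\mathbb E\,U_a(y)^2.$$
If $\kappa\ge\kappa(\Pi)$, then $\operatorname{lift}(y,\mu)\in K$.

The proof is in Appendix C.

A point $z\in K$ is made compliant by *$\epsilon$-tie-breaking*, for any $0<\epsilon\le1$. If $z$ is compliant, return it. Otherwise use one pass to find $a\in A$ with $z\in C^a$. Then return $(1-\epsilon')z+\epsilon'e_a$, where $e_a$ is the one-hot encoding of $a$ and $\epsilon'=\epsilon/\sqrt{2n}$. The result has the unique argmax $a$. It is within $\epsilon$ of $z$, because $\Omega$ has diameter $\sqrt{2n}$.

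**A closed form.** Let $\beta=1+\sum_i\ln h_i$ and $D(x)=\min_{a\in A}U_a(x)$. For $x\in K$ put $G(x)=x$. For $x\notin K$, let $\mu(x)$ be the marginals of

$$\pi_x(a)\propto\exp\!\big(-\beta\,U_a(x)^2/D(x)^2\big),\qquad a\in A,$$

and put $G(x)=\operatorname{lift}(x,\mu(x))$.

**Theorem 1 (Closed-form layer).** If $\kappa\ge\kappa(\Pi)$, then $G$ is a retraction with distortion at most $\sqrt{6\kappa}$ and Lipschitz constant at most $2\sqrt k+66\kappa\beta$. It is computed exactly in two passes. With $\epsilon$-tie-breaking as a third pass, it gives a layer that is always compliant, fixes compliant predictions, and is within $\epsilon$ of $G$.

The proof is in Appendix D.

**The optimal Lipschitz constant.** To remove the dependence on $n$ and $k$, we choose the distribution by convex optimisation. Let $\nu$ be a finitely supported distribution on pairs $(a,p)$ with $a\in A$ and $p\in C^a$. Let $\mu$ be the marginals of $a$, and let $b=\mathbb E_\nu p$. Define

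$$f_\nu(y;x)=\tfrac12\,\mathbb E_\nu U_a(y)^2+\tfrac1{2\kappa}\|y-x\|^2,\qquad Q_\nu(x)=\min_yf_\nu(y;x).$$

The minimum is over all real vectors, and we call the unique minimiser $y_\nu(x)$. The objective and the associated output are

$$J(\nu;x)=2\,\mathbb E_\nu\|p-x\|^2+2\|b-x\|^2-Q_\nu(x),\qquad R_\nu(x)=\operatorname{lift}(y_\nu(x),\mu).$$

Let $F(x)=\min_\nu J(\nu;x)$. We define $R(x)=R_\nu(x)$ for a minimiser $\nu$. The next two lemmas show that this does not depend on the minimiser chosen.

**Lemma 3 (Proximal step).** Let $y=y_\nu(x)$. Then $y\in\Omega$, and $U_a(y)\le U_a(x)$ for all $a$. In each block,
$$R_\nu(x)_i=\operatorname{cap}\big(y_i+(y_i-x_i)_+\big).$$
This vector is obtained from $2y_i-x_i$ by replacing the entries in some set $T_i$ by their average.

**Lemma 4 (Stability).** The minimum defining $F$ is attained. If $J(\nu_j;x_j)\le F(x_j)+\eta_j$ and $y_j=y_{\nu_j}(x_j)$ for $j=0,1$, then
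$$\|y_0-y_1\|^2\le(16\kappa+1)\|x_0-x_1\|^2+4\kappa(\eta_0+\eta_1).$$

The proofs are in Appendices E and F. The subtracted term $Q_\nu$ supplies curvature of order $1/\kappa$ in $y$. The other two terms keep the curvature in $x$ bounded above and below by absolute constants. The ratio of these curvatures yields $\sqrt\kappa$.

Algorithm 1 minimises $J$ by Frank–Wolfe steps [4, 5]. It only needs to store $\mu$, $b$ and $\mathbb E_\nu\|p-x\|^2$.

> **Algorithm 1: Inference with Lift.** Input: $x\in\Omega$, an iteration count $N$, and $\epsilon$.
>
> 1. Find a nearest point $p^*\in K$ to $x$, with $p^*\in C^{a^*}$ and $a^*\in A$. Let $\nu$ be the point mass at $(a^*,p^*)$.
> 2. For $m=0,\dots,N-1$:
>    - With $y=y_\nu(x)$ and $b=\mathbb E_\nu p$, find the pair $(a,p)$, $a\in A$, $p\in C^a$, that minimises
>      $$g(a,p)=2\|p-x\|^2+4\langle b-x,p-x\rangle-\tfrac12U_a(y)^2.$$
>    - Let $\nu'$ mix $\nu$ with the point mass at this pair, giving the latter weight $\gamma_m=2/(m+2)$.
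>    - If $J(\nu';x)\le J(\nu;x)$, replace $\nu$ by $\nu'$.
> 3. Apply $\epsilon$-tie-breaking to $R_\nu(x)$, and return the result $L(x)$.

**Theorem 2 (Correctness and stability).** Let $\kappa\ge\kappa(\Pi)$. Then $R$ is a retraction with Lipschitz constant at most $10\sqrt\kappa$ and distortion at most $4\sqrt\kappa$. For every $N\ge1$, $0<\epsilon\le1$ and $x\in\Omega$:

1. $L(x)$ is compliant;
2. $L(x)=x$ if $x$ is compliant;
3. $\|L(x)-x\|\le4\sqrt\kappa\,\rho(x)+\epsilon$;
4. $\|L(x)-R(x)\|\le400\kappa\sqrt{k/N}\,\rho(x)+\epsilon$.

Algorithm 1 uses at most $N+2$ passes and $O(Nnk^2\log k)$ further operations.

The proof is in Appendix G. Taking $N=O(k\kappa^2/\delta^2)$ gives
$$\|L(x)-L(x')\|\le10\sqrt\kappa\,\|x-x'\|+\delta\big(\rho(x)+\rho(x')\big)+2\epsilon.$$
Since $\rho\le\sqrt{2n}$, the jumps of $L$ can be made uniformly as small as desired.

The value $\kappa(\Pi)$ need not be known. The choice $\kappa=\sum_i\lfloor h_i/2\rfloor$ is always valid. Alternatively, the proofs use $\kappa\ge\kappa(\Pi)$ only to place the output in $K$, and the last pass detects when this fails. One can therefore start from $\kappa=1$, double after each failure, and keep the new value for later predictions. There are at most $\lceil\log_2\kappa(\Pi)\rceil$ doublings in total, and $\kappa$ stays below $2\kappa(\Pi)$.

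### 3.3 Optimality

**Theorem 3 (Lower bound).** For every $\Pi$, each retraction onto $K$ has distortion at least $\sqrt{\kappa(\Pi)/2}$ and Lipschitz constant at least $\sqrt{\kappa(\Pi)/3}$.

Moreover, suppose that for every $\eta>0$ there is a layer $L_\eta$ that is always compliant, fixes compliant predictions, and satisfies
$$\|L_\eta(x)-L_\eta(x')\|\le\Lambda\|x-x'\|+\eta\qquad\text{for all }x,x'\in\Omega.$$
Then $\Lambda\ge\sqrt{\kappa(\Pi)/3}$.

The proof is in Appendix H. It is topological and makes no computational assumption. Together, Theorems 2 and 3 show that the optimal Lipschitz constant and the optimal distortion are both $\Theta(\sqrt{\kappa(\Pi)})$, with absolute implied constants.

## 4 Related Work

The closest work is Casper [1], whose setting we adopt. Our levelling step is a relative of its single-variable projection and of simplex projection [6]. The Disjunctive Refinement Layer [7] also corrects variables sequentially, and is optimal relative to the variable order. DisjunctiveNet [8] uses convexified $\ell_1$ projections for mixed logical and numerical constraints.

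C-HMCNN [9], extended to propositional constraints by CCN+ [10], is continuous. However, it raises a parent's score to its child's even when the thresholded prediction is already valid, so its distortion is unbounded. Semantic Probabilistic Layers [11] return a distribution on $A$. SparseMAP [12] projects onto the convex hull of the valid one-hot vectors. In both cases the blockwise argmax of the marginals can violate the constraints. Lemma 2 can be read as a continuous repair of such marginals.

Among dimension-free retraction bounds, the closest one we know concerns Boolean clauses of length two. There $K$ is CAT(0) in its path metric, by Gromov's link condition, as for the orthant spaces of [13]. The extension theorem of Lang and Schroeder [14] then gives a retraction with bounded Lipschitz constant. That argument does not apply once there are longer prime implicates. We know of no earlier determination of the optimal constant for general constraints.

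Several of our tools are classical. The union bound in Lemma 2 is the one behind Hochbaum's threshold rounding for covering problems [15]. Kumabe and Yoshida [16] regularise and then round covering relaxations to obtain Lipschitz algorithms; theirs are randomised, and stability is measured in earth mover's distance. Theorem 1 uses exponential weights, as in the exponential mechanism [17]. Lemma 4 borrows from Lasry and Lions [18] the idea of combining semiconvexity with semiconcavity. The Frank–Wolfe recurrence [5] and the continuous-selection argument [19] in Appendix G are standard. Lower bounds on Lipschitz retractions from topological obstructions also appear for finite subset spaces [20].

## 5 Conclusions

Guaranteed satisfaction of signed clauses is compatible with Lipschitz stability and with a multiplicative bound on movement. For each constraint set, the best possible value of both is of order $\sqrt{\kappa(\Pi)}$, and Lift attains it using only bucket elimination and operations on single variables. We leave open whether the optimal Lipschitz constant can be reached with a constant number of passes.

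## References

[1] L. Konathala, L. Andolfi, E. Giunchiglia. Casper: A projection-based neurosymbolic layer for scalable & guaranteed constraint satisfaction. arXiv:2611.33527, 2026.

[2] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence* 113, 1999.

[3] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM* 50, 2003.

[4] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.

[5] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[6] J. Duchi, S. Shalev-Shwartz, Y. Singer, T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. ICML, 2008.

[7] M. C. Stoian, E. Giunchiglia. Beyond the convexity assumption: Realistic tabular data generation under quantifier-free real linear constraints. ICLR, 2025.

[8] S. Pal, C. Li. DisjunctiveNet: Neural symbolic learning via differentiable convexified optimization layers. arXiv:2605.30456, 2026.

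[9] E. Giunchiglia, T. Lukasiewicz. Coherent hierarchical multi-label classification networks. NeurIPS, 2020.

[10] E. Giunchiglia, A. Tatomir, M. C. Stoian, T. Lukasiewicz. CCN+: A neuro-symbolic framework for deep learning with requirements. *Int. J. Approx. Reasoning* 171, 2024.

[11] K. Ahmed, S. Teso, K.-W. Chang, G. Van den Broeck, A. Vergari. Semantic probabilistic layers for neuro-symbolic learning. NeurIPS, 2022.

[12] V. Niculae, A. Martins, M. Blondel, C. Cardie. SparseMAP: Differentiable sparse structured inference. ICML, 2018.

[13] L. Billera, S. Holmes, K. Vogtmann. Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27, 2001.

[14] U. Lang, V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7, 1997.

[15] D. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.* 11, 1982.

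[16] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for covering problems. arXiv:2307.08213.

[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[18] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[19] S. Scholtes. *Introduction to Piecewise Differentiable Equations.* Springer, 2012.

[20] E. Akofor, L. V. Kovalev. Growth rate of Lipschitz constants for retractions between finite subset spaces. arXiv:2005.13579.

## A Limitations

This paper is theoretical and reports no experiments. Running times count operations on real numbers, including exponentials in Theorem 1. We do not improve the exponential dependence on conflict width, and Lift pays that cost for each prediction.

Theorem 2 bounds the distance between the values of $L$ and $R$. It makes no claim that the derivatives of the iterates converge. The closed-form map $G$ can be differentiated directly, almost everywhere.

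Finally, $\kappa(\Pi)$ can grow linearly with $n$ even at bounded conflict width, for instance when a long clause is split using auxiliary variables. By Theorem 3, no layer avoids the resulting loss of stability.

## B Proof of Lemma 1

Write $z=y+\lambda$, $\bar y=\operatorname{cap}(z)$, $M=\max_ty_t$ and $u_t=u_t(y)$. Since $\sum_t\min\{z_t,M\}\ge\sum_ty_t=1$, the cap level satisfies $\theta\le M$. The maximisers of $\bar y$ therefore form the set $T=\{t:z_t\ge\theta\}$, which contains every maximiser of $y$. This proves (c).

Let $\alpha_t=(\bar y_t-y_t)_+\le\lambda_t$. Only coordinates in $T$ decrease, each by at most $M-\theta$, and the total decrease equals $\sum_t\alpha_t$. Hence
$$\|\bar y-y\|^2\le\sum_t\alpha_t(\alpha_t+M-\theta).$$
If $\alpha_t>0$, then $y_t+\alpha_t\le\theta$, so $\alpha_t+M-\theta\le u_t$. The sum is thus at most $\sum_t\lambda_tu_t$, which proves (a).

For (b), let $S\cap T=\emptyset$. Each $t\in S$ has $y_t+\lambda_t<\theta$, that is,
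$$u_t>\kappa\mu_tu_t+(M-\theta).$$
In particular $u_t>0$ and $\mu_t<1/\kappa$, so $\mu(S)<|S|/\kappa$. The other bound is trivial if $\mu(S)=0$. Otherwise, using $u_t>M-\theta$ and $\alpha_t=\lambda_t$ on $S$,
$$\kappa\mu(S)(M-\theta)<\sum_{t\in S}\lambda_t\le|T|(M-\theta)\le(h-|S|)(M-\theta).$$
This forces $M>\theta$ and $\kappa\mu(S)<h-|S|$.

For (d), let $\theta,\theta'$ be the cap levels of $z,z'$. We have $\|\min(z,\theta)-\min(z',\theta)\|_1\le\|z-z'\|_1$. The entries of $\min(z',\theta)-\min(z',\theta')$ all have the same sign. So the $\ell_1$ norm of this vector is
$$\Big|\sum_t\min\{z'_t,\theta\}-1\Big|=\Big|\sum_t\big(\min\{z'_t,\theta\}-\min\{z_t,\theta\}\big)\Big|\le\|z-z'\|_1.$$
The triangle inequality gives (d). ∎

## C Proof of Lemma 2

Summing Lemma 1(a) over the blocks gives the distance bound.

Let $T_i$ be the set of maximisers of the $i$-th output block. If the output is not in $K$, then $\prod_iT_i$ is disjoint from $A$. Enlarge it to a maximal such product $\prod_iB_i$, and let $S_i=[h_i]\setminus B_i$. Every $a\in A$ satisfies the resulting prime implicate, and $S_i\cap T_i=\emptyset$ for all $i$. The union bound and Lemma 1(b) give
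$$1\le\sum_{i:\,S_i\ne\emptyset}\mu_i(S_i)<\frac1\kappa\sum_i\min\{|S_i|,h_i-|S_i|\}\le\frac{\kappa(\Pi)}\kappa\le1,$$
a contradiction. ∎

## D Proof of Theorem 1

One pass computes $D(x)$. The weights defining $\pi_x$ factor over the variables, so a second pass computes $\mu(x)$. Lemma 2 gives $G(x)\in K$.

**Distortion.** Let $x\notin K$. The normalising constant of $\pi_x$ is at least $e^{-\beta}$, and $|A|\le e^\beta$. So for $s\ge0$,
$$\pi_x\big(U_a^2\ge(2+s)D^2\big)\le|A|\,e^{-\beta(1+s)}\le e^{-s}.$$
Integrating this tail bound gives
$$\mathbb EU_a^2\le3D^2,\qquad\mathbb EU_a^4\le10D^4.\tag{2}$$
By Lemma 2 and (1), $\|G(x)-x\|^2\le3\kappa D^2\le6\kappa\rho(x)^2$.

**Lipschitz constant.** Put $\lambda_{i,t}(x)=\kappa\mu_{i,t}(x)u_t(x_i)$ off $K$, and $\lambda=0$ on $K$. Then $G(x)_i=\operatorname{cap}(x_i+\lambda_i(x))$ everywhere. We use the norm $\|\lambda\|_*=(\sum_i\|\lambda_i\|_1^2)^{1/2}$. By Cauchy–Schwarz and (2), $\|\lambda\|_*^2\le3\kappa^2D^2$, so $\lambda$ is continuous at the points of $K$. Off $K$ it is locally Lipschitz.

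Move $x$ along a segment at unit speed, and let a dot denote the derivative, which exists almost everywhere off $K$. Put $\phi_a=\beta U_a^2/D^2$. Since $|\dot U_a|,|\dot D|\le\sqrt2$ and $U_a\ge D$, we have $|\dot\phi_a|\le4\sqrt2\,\beta U_a^2/D^3$. By (2), $\mathbb E\dot\phi_a^2\le320\beta^2/D^2$.

Now $\dot\pi(a)=-\pi(a)(\dot\phi_a-\mathbb E\dot\phi)$. Therefore
$$\sum_tu_t(x_i)|\dot\mu_{i,t}|\le\mathbb E\big[u_{a_i}(x_i)\,|\dot\phi_a-\mathbb E\dot\phi|\big]\le\big(\mathbb Eu_{a_i}(x_i)^2\big)^{1/2}\big(\mathbb E\dot\phi_a^2\big)^{1/2}.$$
By (2), the squares of these quantities sum over $i$ to at most $960\beta^2$. Also $\sum_t\mu_{i,t}|\dot u_t(x_i)|\le\sqrt2\|\dot x_i\|$. Hence
$$\|\dot\lambda\|_*\le\kappa(31\beta+\sqrt2)\le33\kappa\beta.$$

So $\lambda$ is $33\kappa\beta$-Lipschitz on each interval of the segment outside $K$. It is continuous and vanishes on $K$, so the same bound holds on the whole segment. Finally, Lemma 1(d) gives
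$$\|G(x)-G(x')\|\le2\sqrt k\,\|x-x'\|+2\|\lambda(x)-\lambda(x')\|_*,$$
which is the claimed Lipschitz bound. The statements about the layer follow from the definition of tie-breaking. ∎

## E Proof of Lemma 3

The function $f_\nu$ separates over the blocks, so we fix one block and drop its index. For $H\in[0,\max_tx_t]$, put
$$y_t=\begin{cases}H,&x_t\ge H,\\[2pt] \dfrac{x_t+\kappa\mu_tH}{1+\kappa\mu_t},&x_t<H.\end{cases}$$
The sum $\sum_ty_t$ is continuous in $H$. It equals $0$ at $H=0$ and is at least $1$ at $H=\max_tx_t$. Choose $H$ so that it equals $1$; this can be done by sorting.

Then $y$ lies in the simplex, $\max_ty_t=H$, and $u_t(y)\le u_t(x)$ for all $t$. The formula also gives
$$\lambda_t:=\kappa\mu_tu_t(y)=(y_t-x_t)_+,$$
and every coordinate with $y_t<x_t$ is a maximiser of $y$.

We check that $y$ minimises $f_\nu$. Let $\tau=\sum_t\lambda_t$. As $x$ and $y$ have the same sum, $(x-y)_+=\tau\sigma$ for a probability vector $\sigma$ supported on the maximisers of $y$. The vector $\sigma-e_t$ is a subgradient of $u_t$ at $y$. So
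$$\sum_t\mu_tu_t(y)(\sigma-e_t)+\frac{y-x}\kappa=\frac{\tau\sigma-\lambda+(y-x)}\kappa=0$$
is a subgradient of the block of $f_\nu$ at $y$, as required.

The formula for $R_\nu$ follows from $\lambda=(y-x)_+$. Let $T$ be the set of maximisers of the output. By Lemma 1(c), $T$ contains every coordinate with $y_t<x_t$. Outside $T$, the output is thus $y_t+\lambda_t=2y_t-x_t$. On $T$ it is constant. Both the output and $2y-x$ sum to $1$, so this constant is the average of $2y-x$ over $T$. ∎

## F Proof of Lemma 4

The objective depends on $\nu$ only through $(\mu,b,\mathbb E_\nu\|p\|^2)$. This triple ranges over the convex hull of a compact subset of a finite-dimensional space, and that hull is compact. By Lemma 3, $Q_\nu$ is a minimum over the compact set $\Omega$, so $J$ is continuous in the triple. The minimum is therefore attained.

Let $\nu=(\nu_0+\nu_1)/2$, $x=(x_0+x_1)/2$ and $\ell=\|x_0-x_1\|$. We write $\operatorname{avg}$ for the average over $j=0,1$. Note that $\operatorname{avg}\|x_j\|^2=\|x\|^2+\ell^2/4$.

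**The quadratic terms.** The first two terms of $J$ sum to
$$P(\nu;x)=2\,\mathbb E_\nu\|p\|^2+2\|b-2x\|^2-4\|x\|^2.$$
Here the first term is linear in $\nu$, and the second is jointly convex in $(\nu,x)$. Hence
$$\operatorname{avg}P(\nu_j;x_j)\ge P(\nu;x)-\ell^2.\tag{3}$$

**The subtracted term.** Let $y=y_\nu(x)$. Then
$$\operatorname{avg}f_{\nu_j}(y;x_j)=Q_\nu(x)+\frac{\ell^2}{8\kappa}.$$
By strong convexity, $f_{\nu_j}(y;x_j)\ge Q_{\nu_j}(x_j)+\|y-y_j\|^2/(2\kappa)$. Also $\operatorname{avg}\|y-y_j\|^2\ge\|y_0-y_1\|^2/4$. Therefore
$$-\operatorname{avg}Q_{\nu_j}(x_j)\ge-Q_\nu(x)+\frac{\|y_0-y_1\|^2-\ell^2}{8\kappa}.\tag{4}$$

**Semiconcavity.** For any fixed distribution $\nu'$, the function $P(\nu';\cdot)-4\|\cdot\|^2$ is affine. The function $Q_{\nu'}$ is convex, being a partial minimum of a jointly convex function. So $F-4\|\cdot\|^2$ is a minimum of concave functions, and is concave. This gives
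$$\operatorname{avg}F(x_j)\le F(x)+\ell^2.\tag{5}$$

Add (3) and (4), and use $J(\nu;x)\ge F(x)$ and (5):
$$F(x)-\ell^2+\frac{\|y_0-y_1\|^2-\ell^2}{8\kappa}\le\operatorname{avg}J(\nu_j;x_j)\le F(x)+\ell^2+\frac{\eta_0+\eta_1}2.$$
Rearranging proves the lemma. ∎

## G Proof of Theorem 2

By Lemma 4, all minimisers $\nu$ of $J(\cdot;x)$ give the same point $y(x)=y_\nu(x)$, and the map $x\mapsto y(x)$ is $\sqrt{16\kappa+1}$-Lipschitz. By Lemmas 3 and 1(d), $R$ is well defined and continuous. By Lemma 2, $R_\nu(x)\in K$ for every $\nu$.

**Distortion and items 1–3.** Fix $x$, and write $\rho=\rho(x)$ and $V=\mathbb E_\nu\|p-x\|^2$. By (1),
$$0\le Q_\nu(x)\le f_\nu(x;x)\le V.$$
It follows that $J(\nu;x)\ge V$. The initial point mass in Algorithm 1 has $J\le4\rho^2$, and the algorithm never increases $J$. So every iterate and every minimiser satisfies
$$Q_\nu(x)\le V\le4\rho^2.\tag{6}$$
For such a $\nu$ and $y=y_\nu(x)$, Lemma 2 gives
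$$\|R_\nu(x)-x\|^2\le2\kappa\,\mathbb E_\nu U_a(y)^2+2\|y-x\|^2=4\kappa Q_\nu(x)\le16\kappa\rho^2.$$
Thus $R$ fixes $K$ and has distortion at most $4\sqrt\kappa$. The same bound for the last iterate, followed by tie-breaking, gives items 1–3.

**Lipschitz constant.** For a tuple $T=(T_1,\dots,T_n)$ of nonempty sets, let $\Phi_T(x)$ be obtained from $2y(x)-x$ by averaging block $i$ over $T_i$. Averaging is an orthogonal projection. So every $\Phi_T$ is $\Lambda$-Lipschitz with
$$\Lambda=2\sqrt{16\kappa+1}+1\le10\sqrt\kappa.$$
By Lemma 3, at each point $R$ agrees with one of these finitely many maps.

Let $x(s)$, $0\le s\le s_1$, be a unit-speed segment in $\Omega$. Let $s^*$ be the largest $s$ with $\|R(x(s))-R(x(0))\|\le\Lambda s$; it exists by continuity. Suppose $s^*<s_1$. Then a single $\Phi_T$ agrees with $R$ along a sequence of parameters decreasing to $s^*$, and hence also at $s^*$. The inequality then extends to those parameters, contradicting the choice of $s^*$. So $R$ is $\Lambda$-Lipschitz.

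**Convergence.** Fix $x$ and an iterate $\nu$, with its $b$, $y$ and $g$. We omit the argument $x$ from $J$, $F$, $f$ and $Q$. Convexity of $\|b-x\|^2$ in $b$, and the bound $Q_{\nu'}\le f_{\nu'}(y)$, give
$$J(\nu')\ge J(\nu)+\mathbb E_{\nu'}g-\mathbb E_\nu g\qquad\text{for all }\nu'.$$
The pair $s=(a,p)$ chosen by the algorithm therefore satisfies
$$g(s)-\mathbb E_\nu g\le-(J(\nu)-F).\tag{7}$$

Now let $\nu'$ be the mixture that gives $s$ weight $\gamma$, so that $f_{\nu'}=(1-\gamma)f_\nu+\gamma f_s$. Let $\zeta$ be a subgradient of $f_s$ at $y$. Both $f_\nu$ and $f_s$ are $(1/\kappa)$-strongly convex, and $y$ minimises $f_\nu$. So for all $y'$,
$$f_{\nu'}(y')\ge f_{\nu'}(y)+\gamma\langle\zeta,y'-y\rangle+\frac{\|y'-y\|^2}{2\kappa}\ge f_{\nu'}(y)-\frac{\gamma^2\kappa\|\zeta\|^2}2.$$
Expanding the quadratic terms of $J$ exactly, we obtain
$$J(\nu')\le J(\nu)+\gamma\big(g(s)-\mathbb E_\nu g\big)+\gamma^2\Big(2\|p-b\|^2+\frac\kappa2\|\zeta\|^2\Big).\tag{8}$$

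We bound the last bracket. By (6), $\|b-x\|\le2\rho$ and $\|y-x\|^2\le8\kappa\rho^2$. Put $\ell=\|p-x\|$. Lemma 3 and (1) give $U_a(y)\le\sqrt2\,\ell$, so
$$\ell^2-8\rho\ell\le g(s)\le g(a^*,p^*)\le10\rho^2.$$
Hence $\ell\le10\rho$ and $\|p-b\|\le12\rho$. The function $\frac12U_a^2$ has a subgradient at $y$ of norm at most $\sqrt2\,U_a(y)$. We may thus take
$$\|\zeta\|\le2\ell+\|y-x\|/\kappa\le23\rho.$$
The bracket in (8) is at most $C=600\kappa\rho^2$.

Let $\eta_m$ be the value of $J-F$ after $m$ iterations. By (7) and (8),
$$\eta_{m+1}\le(1-\gamma_m)\eta_m+\gamma_m^2C.$$
Since $\gamma_0=1$, induction gives $\eta_m\le4C/(m+2)$ for $m\ge1$. Lemma 4 with $x_0=x_1=x$ shows that the last iterate $\nu$ satisfies
$$\|y_\nu(x)-y(x)\|^2\le9600\,\kappa^2\rho^2/N.$$
The map $y\mapsto y+(y-x)_+$ is $2$-Lipschitz in each coordinate. By Lemmas 3 and 1(d),
$$\|R_\nu(x)-R(x)\|\le4\sqrt k\,\|y_\nu(x)-y(x)\|\le400\kappa\sqrt{k/N}\,\rho.$$
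Tie-breaking adds at most $\epsilon$, which proves item 4.

**Running time.** Up to an additive constant,
$$g(a,p)=2\|p-(2x-b)\|^2-\tfrac12U_a(y)^2.$$
This separates over the blocks. For each $i$ and $t$, we project $2x_i-b_i$ onto the part of the simplex where $t$ is a maximiser. One pass then selects $a$. Step 1 is done in the same way, projecting $x_i$ instead.

To project a vector $v$ for a target $t$, find $H$ with $H-v_t=\sum_{s\ne t}(v_s-H)_+$. Put $z_t=H$ and $z_s=\min\{v_s,H\}$ for $s\ne t$. Let $q$ be the projection of $z$ onto the simplex, which has the form $q=(z-\tau)_+$ for a scalar $\tau$ [6]. Then $t$ is a maximiser of $q$.

For any $p$ in the simplex with maximiser $t$,
$$\langle v-z,p\rangle=\sum_{s\ne t}(v_s-H)_+(p_s-p_t)\le0,$$
with equality for $p=q$. Also $\langle z-q,p-q\rangle\le0$. Adding these gives $\langle v-q,p-q\rangle\le0$, so $q$ is the required projection.

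Each such projection takes $O(k\log k)$ operations, as does each block of $y_\nu$ and of $\operatorname{lift}$. An iteration therefore costs one pass and $O(nk^2\log k)$ further operations. ∎

## H Proof of Theorem 3

Write $\kappa=\kappa(\Pi)$, and fix a prime implicate attaining it, with sets $S_i$ and complements $B_i$. Let $I=\{(i,t):t\in S_i\}$. Extend each $v\in[0,1]^I$ by zero to all pairs $(i,t)$. Let $\bar v_i$ be the mean of its $i$-th block, and define
$$x(v)_{i,t}=\frac1{h_i}+\frac{\bar v_i-v_{i,t}}k.$$
Then $x(v)\in\Omega$. Since every $B_i$ is nonempty, the deficits of $x(v)$ are $v_{i,t}/k$. By maximality of $\prod_iB_i$, we have $x(v)\in K$ exactly when $v$ has a zero coordinate in $I$.

**A point where all values in $I$ tie at the top.** Let $R$ be any retraction, and let $\Sigma$ be the probability simplex on $I$. For $v\in\Sigma$, define
$$\psi(v)=\big(u_t(R(x(v))_i)\big)_{(i,t)\in I}.$$
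This map is continuous and nonnegative. The vector $\psi(v)$ always has a zero coordinate, because $R(x(v))\in K$ and every $a\in A$ satisfies the implicate. On the boundary of $\Sigma$ we have $\psi(v)=v/k$.

We claim that $\psi$ vanishes somewhere. If $|I|=1$, this is immediate. Otherwise, if $\psi$ never vanished, $\psi/\|\psi\|_1$ would retract $\Sigma$ continuously onto its boundary. Brouwer's no-retraction theorem rules this out.

Fix $v$ with $\psi(v)=0$, and put $x=x(v)$. All coordinates of $v$ are positive, since otherwise $\psi(v)=v/k\ne0$. Let $e\in I$ index a smallest coordinate, and put $s=v_e/k>0$. Let $x'\in K$ be the point obtained by setting $v_e$ to zero. Then
$$0<\rho(x)\le\|x-x'\|\le s.$$

**The two bounds.** In block $i$, choose $\min\{|S_i|,|B_i|\}$ disjoint pairs $(t,t')\in S_i\times B_i$. This gives $\kappa$ pairs in total. For each pair, $x_{i,t'}-x_{i,t}\ge s$. On the other hand, $R(x)_{i,t}\ge R(x)_{i,t'}$, because $\psi(v)=0$. The two corresponding entries of $R(x)-x$ thus differ by at least $s$, and their squares sum to at least $s^2/2$. Therefore
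$$\|R(x)-x\|^2\ge\frac{\kappa s^2}2\ge\frac\kappa2\,\rho(x)^2,$$
which is the distortion bound.

The same argument applies with $x'$ in place of $x$ as the comparison point, except for at most one pair containing $e$. Since $R(x')=x'$,
$$\|R(x)-R(x')\|^2\ge\frac{\kappa-1}2\,s^2\ge\frac{\kappa-1}2\,\|x-x'\|^2.$$
The Lipschitz constant of $R$ is also at least $1$, because $R$ fixes $K$. Its square is thus at least $\max\{1,(\kappa-1)/2\}\ge\kappa/3$.

**Layers with small jumps.** Choose a countable dense subset $\Omega_0\subset\Omega$ that contains a dense subset of $K$ consisting of compliant predictions. By compactness and a diagonal argument, the maps $L_\eta$ converge pointwise on $\Omega_0$ along some sequence $\eta\to0$. The limit is $\Lambda$-Lipschitz, takes values in the closed set $K$, and fixes a dense subset of $K$. It therefore extends to a $\Lambda$-Lipschitz retraction, and $\Lambda\ge\sqrt{\kappa/3}$ follows. ∎
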